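# Learning the Sample Weights for Forecasting Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning bounds for non-stationary non-mixing processes apply to a sample reweighted by a vector $q$, and trade the discrepancy of $q$ against its Euclidean norm. The discrepancy is not observed, so these bounds do not say which $q$ to use. We show that a learner can do as well as the best one. From a single trajectory of length $T$ of an arbitrary process, our rule selects a hypothesis whose path-dependent excess risk at time $T+1$ is, with probability $1-\delta$, at most a constant times
$$\min_q\Big\{\Delta(q)+\|q\|_2\big(\mathfrak C+\sqrt{\log (T/\delta)}\big)\Big\}.$$
The minimum is over all probability vectors on $\Theta(T)$ lags, $\Delta(q)$ is the largest discrepancy of $q$ along the path, and $\mathfrak C$ is the sequential complexity of the hypothesis set. The term $\sqrt{\log T}$ is optimal: learning an arbitrary weighting costs no more than learning one seasonal period. The proof rests on a generalization bound that holds for all weight vectors at once after they are convolved with themselves a fixed number of times. We also treat signed weights and give a polynomial-time version that loses a factor $T^\epsilon$.

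## 1. Introduction

A forecaster of a non-stationary series must decide which past observations resemble the next one. Sliding windows, exponential smoothing, seasonal averages and trend extrapolation all do so by weighting the sample according to the lag. The right weights depend on how the process evolves, which is rarely known.

Learning theory first addressed this problem for independent observations with a known rate of drift. Barve and Long (1997) gave upper and lower bounds for VC classes, and Mohri and Muñoz Medina (2012) measured the drift by a discrepancy adapted to the hypothesis set. Hanneke and Yang (2019) and Brock and Nagler (2026) studied non-stationary mixing processes. Kuznetsov and Mohri (2015, 2018) removed both stationarity and mixing. For any fixed weights $q$, they bounded the path-dependent risk by the weighted empirical risk, a discrepancy, and a complexity term proportional to $\|q\|_2$. They then proposed to learn $q$ from the data.

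However, the existing theory does not show that good weights can be learned. The data-dependent bound of Kuznetsov and Mohri (2018) assumes that the uniform weights $p$ on a given recent window have small discrepancy. It contains the factor $\|q\|_2+\|q-p\|_2\ge\|p\|_2$, so it never gives a better rate than that window. Their bound that is uniform in $q$ pays the $\ell_1$ distance to a fixed reference vector.

Adaptive guarantees are known in more restricted forms. Mazzetto and Upfal (2023), answering a question of Hanneke and Yang, compete with the best window length for independent data; see also Huang and Wang (2023). In nonparametric estimation, Goldenshluger and Lepski (2008) select from a family of kernels at a price set by the entropy of the family. Juditsky and Nemirovski (2009) and Harchaoui et al. (2015) compete with arbitrary filters of length $m$ for a scalar signal. Their price is polynomial in $\sqrt m\|q\|_2$, which is a power of $T$ already for long seasonal periods.

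In this paper, we show that one can compete with all probability weights on $\Theta(T)$ lags, for every process and at the last time step (Theorem 5). The bound is that of a learner who knows the best weights, up to a constant factor and an additive $\sqrt{\log T}$ in the complexity term. To our knowledge this is new even for estimating the mean of independent scalar observations.

The key ingredient is a uniform bound (Theorem 2). No bound of order $\|q\|_2$ can hold for all $q$, since the weights could select the times at which the noise is positive. We show that such a bound does hold once $q$ is replaced by a fixed convolution power, which increases the discrepancy by only a constant factor. Roughly, either convolution makes the norm of $q$ much smaller, or $q$ has arithmetic structure and a short description. We prove this with the theorem of Sanders (2012) on sets of small doubling.

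Several of our ideas have precedents. Self-convolution of filters appears in Juditsky and Nemirovski (2009), and our selection rule follows Goldenshluger and Lepski (2008). The closest probabilistic results concern random Cayley sum graphs (Green, 2005; Konyagin and Shkredov, 2018).

Section 2 defines the learning scenario, and Section 3 proves the uniform bound. Section 4 uses it to estimate the discrepancy and select the weights. Section 5 gives lower bounds. Section 6 gives a polynomial-time algorithm and an on-line variant. The combinatorial lemmas are in Appendix A.

## 2. Preliminaries

The learner observes $Z_1,\dots,Z_T$ from an arbitrary process on a standard Borel space $\mathcal Z$. Let $\mathcal F$ be a countable family of functions $\mathcal Z\to[0,1]$, the losses of the hypotheses. An observation may contain the entire past, so models with unbounded memory are included. The path-dependent risk and excess risk are
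$$r_t(f)=\mathbb E[f(Z_t)\mid Z_1,\dots,Z_{t-1}],\qquad \mathcal E(f)=r_{T+1}(f)-\inf_{f'\in\mathcal F}r_{T+1}(f').$$
For $u:\mathcal F\to\mathbb R$ we write $\|u\|=\sup_f|u(f)|$. We assume that empirical minima are attained; otherwise the optimization tolerance is added to the bounds. The letters $c,C$ denote positive universal constants that may change from line to line.

We index weights by lag and identify them with polynomials $w=\sum_s w_sz^s$ of degree at most $T$. Thus **products of weights are convolutions**. The norms $\|w\|_1$ and $\|w\|_2$ refer to the coefficients. Define
$$R(w)=\sum_s w_s\,r_{T+1-s},\qquad \widehat R(w)(f)=\sum_s w_s\,f(Z_{T+1-s}),\qquad X(w)=\widehat R(w)-R(w),$$
where the last two require $w_0=0$. Since $R(1)=r_{T+1}$, any minimizer $\hat f$ of $\widehat R(w)$ satisfies
$$\mathcal E(\hat f)\le 2\|R(1-w)\|+2\|X(w)\|.\tag{1}$$

### 2.1 Sequential Complexity

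Throughout, $\mathfrak C\ge0$ is any known number such that, for each fixed $w$ and all $u\ge0$,
$$\mathbb P\big(\|X(w)\|>(\mathfrak C+u)\|w\|_2\big)\le e^{-2u^2}.\tag{2}$$
Such a number can be chosen without knowing the process.

**Lemma 1.** *Inequality (2) holds for every process with*
$$\mathfrak C=2\sup_{\|a\|_2\le1}\ \sup_{\mathbf z}\ \mathbb E\sup_{f\in\mathcal F}\Big|\sum_{t=1}^T\varepsilon_ta_tf\big(\mathbf z_t(\varepsilon_1,\dots,\varepsilon_{t-1})\big)\Big|,$$
*where $\mathbf z$ ranges over $\mathcal Z$-valued binary trees and the $\varepsilon_t$ are independent uniform signs.*

**Proof.** We use the transportation argument of Marton (1996). For a law $\mathbb Q$ of the sample, let $r_t^{\mathbb Q}$ and $X^{\mathbb Q}$ be defined with respect to $\mathbb Q$. Sequential symmetrization (Rakhlin et al., 2015; with weights, Kuznetsov and Mohri, 2018, Appendix A) gives $\mathbb E_{\mathbb Q}\|X^{\mathbb Q}(w)\|\le\mathfrak C\|w\|_2$.

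Suppose the event in (2) has probability $\alpha>0$, and let $\mathbb Q$ be $\mathbb P$ conditioned on it. Its relative entropy with respect to $\mathbb P$ is $\log(1/\alpha)$. Pinsker's inequality and the chain rule give $\sum_t\mathbb E_{\mathbb Q}\|r_t^{\mathbb Q}-r_t\|^2\le\frac12\log(1/\alpha)$. By the Cauchy–Schwarz inequality,
$$(\mathfrak C+u)\|w\|_2\le\mathbb E_{\mathbb Q}\|X(w)\|\le\Big(\mathfrak C+\sqrt{\tfrac12\log(1/\alpha)}\Big)\|w\|_2.\qquad\blacksquare$$

For a finite family, this gives $\mathfrak C=O(\sqrt{\log 2|\mathcal F|})$. For kernel regression with the squared loss and bounded norms it gives $\mathfrak C=O(1)$, because the loss is linear in the tensor square of the feature–label pair. For independent observations and a binary class of VC dimension $d$, Dudley's bound and McDiarmid's inequality give (2) with $\mathfrak C=O(\sqrt d)$.

### 2.2 Discrepancy Measure

Fix a memory $m$. A *weight vector* is a real polynomial $q$ of degree at most $m$ with $q_0=0$. Define
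$$\operatorname{disc}_t(q)=\Big\|r_t-\sum_{s=1}^mq_sr_{t-s}\Big\|,\qquad \Delta(q)=\max_{m<t\le T+1}\operatorname{disc}_t(q).$$
The quantity $\operatorname{disc}_{T+1}(q)$ is the two-sided form of the discrepancy of Kuznetsov and Mohri. The quantity $\Delta(q)$ asks that the same weights also work at earlier times on the realized path. Theorem 7 shows that some requirement of this kind is necessary.

By (1) and (2), a learner who is given $q$ in advance achieves, with probability at least $1-\delta$,
$$\mathcal E(\hat f)\le2\Delta(q)+2\|q\|_2\big(\mathfrak C+\sqrt{\log(1/\delta)}\big).\tag{3}$$
This is the bound that we want to match without knowing $q$.

Convolution powers preserve small discrepancy. Indeed, $\|R(z^s(1-q))\|=\operatorname{disc}_{T+1-s}(q)$ and $1-q^n=(1+q+\dots+q^{n-1})(1-q)$. Hence, for every polynomial $h$ with $\deg h+nm\le T$,
$$\|R(h(1-q^n))\|\le\|h\|_1\,\Delta(q)\sum_{i<n}\|q\|_1^i.\tag{4}$$

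## 3. Generalization Bounds

In Sections 3 to 5, we set $L=64$ and assume $1\le m\le T/(2L)$.

**Theorem 2.** *There is a universal constant $C_0\ge1$ such that the following holds with $\lambda=C_0(\mathfrak C+\sqrt{\log(T/\delta)})$, for any $\delta\in(0,1)$. With probability at least $1-\delta$, for all weight vectors $q$ and all $0\le s\le T-Lm$,*
$$\|X(z^sq^L)\|\le\lambda\,\|q\|_1^{L-1}\|q\|_2.$$

**Proof.** For $0<\sigma\le1$, let $Q_\sigma$ be the set of weight vectors with $\|q\|_1\le1$ and $\|q\|_2\le\sigma$. Let $W=\{q^L:q\in Q_\sigma\}$. By Young's inequality, every element of $W$ has Euclidean norm at most $\sigma$. Write $\mathfrak G(V)=\mathbb E\sup_{v\in V}\langle v,g\rangle$ for the Gaussian width of a set $V$, where $g$ is a standard Gaussian vector.

*Step 1: the Gaussian width.* We show that
$$\mathfrak G(W)\le C\sigma\sqrt{\log T}.\tag{5}$$
Choose a prime $N\in(T,2T]$. Let $\mu$ be the uniform distribution on the $N$-th roots of unity, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. For polynomials of degree at most $T$, Parseval's identity gives $\|w\|_\mu=\|w\|_2$.

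By Lemma 12 (Appendix A), for each $i\ge1$ there is a set $\mathcal N_i\subset Q_\sigma$ with $\log|\mathcal N_i|\le C8^i\log T$ and the following property. Each $q\in Q_\sigma$ can be assigned $p_i\in\mathcal N_i$ such that
$$\big\|M_i^{L-2}|q-p_i|^2\big\|_\mu\le14\,\sigma4^{-i},\qquad\text{where } M_i(\omega)=\max(|q(\omega)|,|p_i(\omega)|).\tag{6}$$
We approximate $q^L$ by its first-order expansion at $p_i$,
$$\tau_i=p_i^L+Lp_i^{L-1}(q-p_i).$$
At each root of unity, Taylor's formula gives
$$|q^L-\tau_i|\le L^2M_i^{L-2}|q-p_i|^2,\qquad |q^{L-1}-p_i^{L-1}|\le LM_i^{L-2}|q-p_i|.$$
Since $M_i\le1$, we have $\|M_i^{L-2}\|_\mu\le\sqrt2\,\sigma$. Therefore (6) and the Cauchy–Schwarz inequality yield
$$\|q^L-\tau_i\|_2\le C\sigma4^{-i},\qquad\|q^{L-1}-p_i^{L-1}\|_2\le C\sigma2^{-i}.\tag{7}$$
These bounds also hold for $i=0$ if we put $\mathcal N_0=\{0\}$ and $p_0=\tau_0=0$.

Fix a pair $(p_i,p_{i+1})$ that is assigned to some $q$. Let $V$ be the set of increments $\tau_{i+1}-\tau_i$ over all $q$ assigned to this pair. They have the form $a+bq$, with fixed polynomials $a$ and $b=L(p_{i+1}^{L-1}-p_i^{L-1})$. As $\|q\|_1\le1$ and $\|b\|_2\le C\sigma2^{-i}$,
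$$\mathfrak G(V)\le\mathbb E\max_{s\le m}|\langle z^sb,g\rangle|\le C\sigma2^{-i}\sqrt{\log T}.$$
By (7), every element of $V$ has norm at most $C\sigma4^{-i}$.

By Gaussian concentration, a union of $n$ subsets of the ball of radius $\rho$ has width at most the largest of their widths plus $\rho\sqrt{2\log n}$. Taking the union over pairs, the set of all increments at level $i$ has width at most
$$C\sigma\sqrt{\log T}\,\big(2^{-i}+4^{-i}8^{i/2}\big)\le C\sigma2^{-i/2}\sqrt{\log T}.$$
Since $q^L=\sum_{i\ge0}(\tau_{i+1}-\tau_i)$, summing over $i$ proves (5).

*Step 2: transfer to the process.* The majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1) provides sets $W_k\subset W$ with $|W_k|\le2^{2^k}$ such that
$$\sup_{w\in W}\sum_{k\ge0}2^{k/2}\operatorname{dist}(w,W_k)\le C\,\mathfrak G(W).$$
Let $k_0$ be the least integer with $2^{k_0/2}\ge\mathfrak C+\sqrt{\log(T^2/\delta)}$, and fix $s$. For each $k\ge k_0$, the set $W_k\cup(W_{k+1}-W_k)$ has at most $e^{3\cdot2^k}$ elements $v$. Apply (2) to each $z^sv$ with $u=2\cdot2^{k/2}$. Except with probability $\sum_{k\ge k_0}e^{-5\cdot2^k}\le\delta/T^2$, all of them satisfy
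$$\|X(z^sv)\|\le3\cdot2^{k/2}\|v\|_2.$$
Now telescope $w\in W$ along its nearest points in $W_{k_0},W_{k_0+1},\dots$. By linearity of $X$ and (5),
$$\|X(z^sw)\|\le3\cdot2^{k_0/2}\sigma+C\,\mathfrak G(W)\le C\sigma\big(\mathfrak C+\sqrt{\log(T/\delta)}\big).$$

By homogeneity it suffices to treat $\|q\|_1=1$, in which case $T^{-1/2}\le\|q\|_2\le1$. A union bound over $s$ and the dyadic values of $\sigma$ in this range completes the proof. $\blacksquare$

Combining Theorem 2 with (4) gives the following bound.

**Corollary 3.** *With probability at least $1-\delta$, for all $f\in\mathcal F$ and all probability vectors $q$ on the lags $1,\dots,m$,*
$$\mathbb E[f(Z_{T+1})\mid Z_1,\dots,Z_T]\le\sum_s(q^L)_s\,f(Z_{T+1-s})+L\Delta(q)+\lambda\|q\|_2.$$

The weights may depend on the sample in any way. The bound involves no reference vector and no covering number of the set of weights.

## 4. Estimating Discrepancy

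Let $\mathcal Q$ be any nonempty compact set of weight vectors with $\|q\|_1\le A$, where $A\ge1$. The main case is the whole probability simplex, with $A=1$. Larger values of $A$ allow signed weights. Put $B=1+A^L$ and $\lambda_A=A^{L-1}\lambda$.

The bias $R(1-q^L)$ involves time $T+1$ and cannot be observed. It can be estimated after smoothing by another weight vector. We define the empirical discrepancy
$$\widetilde{\operatorname{disc}}(q)=\sup_{p\in\mathcal Q}\Big\{\big\|\widehat R\big(p^L(1-q^L)\big)\big\|-B\lambda_A\|p\|_2\Big\}.$$

**Theorem 4.** *With probability at least $1-\delta$, for all $p,q\in\mathcal Q$,*
$$\widetilde{\operatorname{disc}}(q)\le LB^2\Delta(q),\tag{8}$$
$$\|R(1-q^L)\|\le\widetilde{\operatorname{disc}}(q)+LB^2\Delta(p)+2B\lambda_A\|p\|_2.\tag{9}$$

**Proof.** We work on the event of Theorem 2. The polynomial $p^L(1-q^L)$ is a combination of shifts $z^sp^L$ with $s\le Lm$, and the coefficients have $\ell_1$ norm at most $B$. Hence
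$$\|X(p^L(1-q^L))\|\le B\lambda_A\|p\|_2.\tag{10}$$
By (4), $\|R(p^L(1-q^L))\|\le LB^2\Delta(q)$. Together with (10), this proves (8).

For (9), write
$$1-q^L=(1-q^L)(1-p^L)+p^L(1-q^L)$$
and apply $R$. By (4), the first term has norm at most $LB^2\Delta(p)$. By (10) and the definition of the empirical discrepancy, the second has norm at most $\widetilde{\operatorname{disc}}(q)+2B\lambda_A\|p\|_2$. $\blacksquare$

Thus, if some good $p$ exists, the empirical discrepancy controls the bias of every $q^L$, and the learner does not need to know $p$. This suggests the two-stage rule
$$\hat q\in\operatorname*{argmin}_{q\in\mathcal Q}\Big\{\widetilde{\operatorname{disc}}(q)+\lambda_A\|q\|_2\Big\},\qquad\hat f\in\operatorname*{argmin}_{f\in\mathcal F}\widehat R(\hat q^L)(f).\tag{11}$$
The following is our main result.

**Theorem 5.** *For every process, with probability at least $1-\delta$, the rule (11) satisfies*
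$$\mathcal E(\hat f)\le CA^{2L}\min_{q\in\mathcal Q}\Big\{\Delta(q)+\|q\|_2\big(\mathfrak C+\sqrt{\log(T/\delta)}\big)\Big\}.$$
*In particular, if $\mathcal Q$ is the set of all probability vectors on $\lfloor T/128\rfloor$ lags, the leading factor is a universal constant.*

**Proof.** We work on the same event. Fix $p\in\mathcal Q$. By (1), (9) and Theorem 2,
$$\tfrac12\mathcal E(\hat f)\le\widetilde{\operatorname{disc}}(\hat q)+\lambda_A\|\hat q\|_2+LB^2\Delta(p)+2B\lambda_A\|p\|_2.$$
By the definition of $\hat q$ and (8), the first two terms sum to at most $LB^2\Delta(p)+\lambda_A\|p\|_2$. It remains to use $B\le2A^L$ and minimize over $p$. $\blacksquare$

The minimum is taken on the realized path, so the best weights may themselves be random.

As an illustration, consider a process that drifts and also has several seasonal components, whose periods are unknown and need not be integers. Let $\langle x\rangle$ be the distance from $x$ to the nearest integer.

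**Corollary 6.** *Suppose that, for some $\gamma\ge0$ and real $\alpha_1,\dots,\alpha_k$, and all $1\le s<t\le T+1$,*
$$\|r_t-r_{t-s}\|\le\gamma s+\sum_{i=1}^k\langle\alpha_is\rangle.$$
*Then, with probability at least $1-\delta$, the rule (11) on the simplex with $m=\lfloor T/128\rfloor$ satisfies*
$$\mathcal E(\hat f)\le C(k+1)\Big((\lambda^2\gamma)^{1/(k+3)}+(\lambda^2/T)^{1/(k+2)}\Big).$$

**Proof.** Let $\epsilon$ be the larger of $(\lambda^2\gamma)^{1/(k+3)}$ and $(\lambda^2/m)^{1/(k+2)}$. We may assume $\epsilon\le1/2$. Put $b=\lfloor1/\epsilon\rfloor$ and $n=\lfloor\lambda^2\epsilon^{-k-2}\rfloor$, so that $2b^k\le n\le m$. By the pigeonhole principle, at least $n/(2b^k)$ lags $s\in[1,n]$ satisfy $\langle\alpha_is\rangle\le1/b$ for all $i$. The uniform distribution $q$ on these lags has $\Delta(q)\le\gamma n+k/b\le(2k+1)\epsilon$ and $\lambda\|q\|_2\le C\epsilon$. Apply Theorem 5. $\blacksquare$

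The rule does not use $k$, $\gamma$ or the $\alpha_i$. For $k=0$ we recover the classical exponent $1/3$ for drift. For $k\ge1$, every sliding window can have discrepancy bounded away from zero.

Signed weights also handle trends. Suppose $r_t$ is a polynomial in $t$ of degree less than $k$, whose coefficients have an unknown integer period $P\le m/k$. Let $u$ be uniform on the multiples of $P$ in $[1,m/k]$. Then $q=1-(1-u)^k$ has $\Delta(q)=0$, $\|q\|_1\le2^k$ and $\|q\|_2\le2^k\|u\|_2$. Theorem 5 with $A=2^k$ gives the rate $O_k(\lambda\sqrt{P/T})$.

## 5. Lower Bounds

Compared with (3), Theorem 5 has a term $\sqrt{\log T}$ and a factor polynomial in $A$. Both bounds also use $\Delta(q)$ instead of $\operatorname{disc}_{T+1}(q)$. None of these three features can be removed.

We take independent observations $Z_t\in\{\pm1\}$ and the two losses $f_\pm(Z)=(1\pm Z)/2$, so that $\mathfrak C=O(1)$.

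**Theorem 7.** *Let $T=128m$ be sufficiently large. For every learning rule and each statement below, there are a process and a weight vector $q$ with the stated properties such that the lower bound holds with probability at least $1/4$.*

*(a) $q$ is a probability vector, $\Delta(q)=0$, and $\mathcal E(\hat f)\ge c\|q\|_2\sqrt{\log T}$.*

*(b) For any given integer $1\le k\le\sqrt m/4$ and $A=\sqrt{2k+1}$: $\|q\|_1\le A$, $\Delta(q)=0$, and $\mathcal E(\hat f)\ge cA\|q\|_2$.*

*(c) $q$ is a probability vector, $\operatorname{disc}_{T+1}(q)=0$, $\|q\|_2\le CT^{-1/4}$, and $\mathcal E(\hat f)=1$.*

**Proof.** Let $(b_t)$ be a random sequence in $[-1,1]$ with $b_{T+1}=a>0$, and let $(b'_t)$ be an independent copy. Suppose that
$$\mathbb E\exp\Big(\sum_{t\le T}b_tb'_t\Big)\le\frac54.\tag{12}$$
Let $\mathbb P_\pm$ be the law of the sample when $b$ is drawn first and the means are $\mathbb EZ_t=\pm b_t$. The $\chi^2$ divergence of either law from the uniform law is $\mathbb E\prod_t(1+b_tb'_t)-1\le1/4$. Hence $\mathbb P_+$ and $\mathbb P_-$ are within $1/2$ in total variation. So, for some sign and some value of $b$, the rule chooses the wrong loss with probability at least $1/4$, and its excess risk is then $a$.

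(a) Draw a uniform prime $P\in(\sqrt T,2\sqrt T]$. Put $b_t=a$ if $P$ divides $T+1-t$, and $b_t=0$ otherwise, where $a^2=\log T/(4\sqrt T)$. The sum in (12) is zero for distinct primes and at most $\frac14\log T$ for equal primes. There are at least $c\sqrt T/\log T$ primes in the range, so (12) holds. The uniform weights on the multiples of $P$ in $[1,m]$ have $\Delta(q)=0$ and $\|q\|_2\le CT^{-1/4}$.

(b) We use a sparse-spectrum construction, as in the lower bound of Harchaoui et al. (2015). Draw a uniform $k$-subset $\Omega$ of $\{1,\dots,n\}$, where $n=\lfloor(m-1)/2\rfloor$. With $a=k/\sqrt T$, put
$$b_t=\frac ak\sum_{j\in\Omega}\cos\frac{2\pi j(T+1-t)}m,\qquad q_s=\frac1m\Big(1+2\sum_{j\in\Omega}\cos\frac{2\pi js}m\Big).$$
The sum in (12) equals $|\Omega\cap\Omega'|/2$. Comparing the hypergeometric law with the binomial, its exponential moment is at most $e^{k^2/n}\le5/4$. By orthogonality, $\sum_sq_s=1$, $\Delta(q)=0$ and $\|q\|_2=A/\sqrt m$. Thus $\|q\|_1\le A$ and $a\ge cA\|q\|_2$.

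(c) Let $P=\lceil\sqrt T\rceil$. For $t\le T$, put $Z_t=-1$ if $P$ divides $T+1-t$, and $Z_t=1$ otherwise. If $Z_{T+1}=-1$, take $q$ uniform on the multiples of $P$ in $[1,m]$. If $Z_{T+1}=1$, take $q$ uniform on $1,\dots,P-1$. The sample is the same in both cases, so the rule errs in one of them with probability at least $1/2$. $\blacksquare$

The bound of Mazzetto and Upfal (2023) requires stability only within a recent window, but covers only windows. It is therefore not implied by Theorem 5, nor does it imply it. The two processes in (c) show that no rule can satisfy both guarantees at the same time step.

## 6. Algorithms

The rule (11) involves non-convex optimization. We now give a convex substitute for probability weights, and then an on-line rule that tolerates structural breaks.

### 6.1 A Polynomial-Time Algorithm

We assume access to weighted empirical risk minimization with signed weights, which computes $\|\widehat R(w)\|$. For kernel regression with the squared loss, this is the trust-region problem used by Kuznetsov and Mohri (2018) to compute discrepancies.

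Fix an integer $\ell\ge2$ and put
$$j=\lceil\log T/\log\ell\rceil,\qquad n=\lceil288(j\ell)^2\log T\rceil,\qquad K=\lceil\log_2T\rceil,\qquad L'=2nK.$$
Assume $2L'm\le T$. A *box* is a probability vector of the form
$$\nu=\prod_{i=1}^j\frac{1+z^{d_i}+\dots+z^{(\ell-1)d_i}}{\ell},\qquad0\le d_i<m.$$
There are at most $T^j$ boxes.

**Lemma 8.** *For every probability vector $q$ on $1,\dots,m$, there are a box $\nu$ and a polynomial $\rho$ with $\rho_0=0$ such that*
$$\|\nu\|_2\le3\|q\|_2,\qquad\|\rho\|_1\le2,\qquad\deg(\nu\rho)\le L'm,\qquad\|q^{nK}-\nu\rho\|_1\le1/T.$$

**Proof.** We use an entropy argument of Kaimanovich and Vershik (1983). The Shannon entropies satisfy
$$H(q^{i+1})-H(q^i)=\mathbb E_{s\sim q}\,\mathrm{KL}(z^sq^i\,\|\,q^{i+1}),\qquad H(q^n)\le\log T.$$
So some increment with $i<n$ is at most $\log T/n$. Apply Pinsker's inequality and multiply by $q^{n-i}$. For independent $s,s'\sim q$ and $d=|s-s'|$, this gives
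$$\mathbb E\|(1-z^d)q^n\|_1\le2\sqrt{2\log T/n}.$$
Build $\nu$ from $j$ independent copies of $d$. By the triangle inequality,
$$\mathbb E\|(1-\nu)q^n\|_1\le2j\ell\sqrt{2\log T/n}\le1/6.$$

For $|\omega|=1$, the mean squared modulus of one factor of $\nu$ is
$$\ell^{-2}\sum_{0\le a,a'<\ell}|q(\omega^{a-a'})|^2=\frac{1-x(\omega)}\ell+x(\omega),$$
where $x(\omega)\in[0,1]$ is the average of the terms with $a\ne a'$. The mean of $x$ over the unit circle is $\|q\|_2^2$. By convexity, the $j$-th power of the display is at most $\ell^{-j}+x(\omega)$. Hence $\mathbb E\|\nu\|_2^2\le1/T+\|q\|_2^2\le2\|q\|_2^2$.

By Markov's inequality, some box has both $\|\nu\|_2\le3\|q\|_2$ and $\|h\|_1\le1/2$, where $h=(1-\nu)q^n$. Put $\rho=\sum_{i<K}q^{n(K-i)}h^i$. Then $\|\rho\|_1\le2$ and $\nu\rho=q^{nK}-h^K$. The remaining claims follow from $2^{-K}\le1/T$ and $\deg h\le2nm$. $\blacksquare$

Let $\lambda'=\mathfrak C+\sqrt{\log(T^{j+1}/\delta)}$ and define
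$$D(w)=\max_{\nu,s}\Big[\big\|\widehat R\big(z^s\nu(1-w)\big)\big\|-3\lambda'\|\nu\|_2\Big]_+,$$
where the maximum is over boxes $\nu$ and $s\ge1$ with $\deg(z^s\nu)\le L'm$. The algorithm minimizes
$$D(\nu\rho)+\lambda'\|\nu\|_2$$
over boxes $\nu$ and polynomials $\rho$ with $\rho_0=0$, $\|\rho\|_1\le2$ and $\deg(\nu\rho)\le L'm$. It returns a minimizer $\hat f$ of $\widehat R(\hat w)$, where $\hat w=\hat\nu\hat\rho$. For each box, the problem is convex in $\rho$.

**Theorem 9.** *The algorithm uses $T^{O(j)}$ operations and oracle calls. With probability at least $1-\delta$,*
$$\mathcal E(\hat f)\le C\min_q\big\{L'\Delta(q)+\lambda'\|q\|_2\big\},$$
*where the minimum is over all probability vectors on $1,\dots,m$.*

**Proof.** By (2) and a union bound, with probability at least $1-\delta$ we have $\|X(z^s\nu)\|\le\lambda'\|\nu\|_2$ for all boxes and all $s\ge1$ with $\deg(z^s\nu)\le T$.

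Fix $q$, take $w=\nu\rho$ from Lemma 8, and put $\beta=nK\Delta(q)+1/T$. By (4), $\|R(h(1-w))\|\le\beta\|h\|_1$ whenever $\deg h\le L'm$. Since $\|1-w\|_1\le3$, it follows that $D(w)\le\beta$. As in the proof of Theorem 4,
$$\|R(1-\hat w)\|\le\|R((1-\hat w)(1-w))\|+\|R(w(1-\hat w))\|\le3\beta+2\big(D(\hat w)+6\lambda'\|\nu\|_2\big).$$
Also $\|X(\hat w)\|\le2\lambda'\|\hat\nu\|_2$. By (1) and the optimality of $(\hat\nu,\hat\rho)$,
$$\tfrac12\mathcal E(\hat f)\le5\beta+14\lambda'\|\nu\|_2\le5\beta+42\lambda'\|q\|_2.$$

The oracle supplies values and subgradients of $D$. So the ellipsoid method solves each convex problem to accuracy $1/T$ in $T^{O(j)}$ steps. Errors of order $1/T$ are absorbed because $\|q\|_2\ge T^{-1/2}$. $\blacksquare$

For fixed $\epsilon\in(0,1)$, take $\ell=\lceil T^{\epsilon/3}\rceil$. For large $T$, the algorithm runs in time $T^{O(1/\epsilon)}$ and competes with all probability weights on $T^{1-\epsilon}$ lags. It loses a factor $T^\epsilon$ on the discrepancy and only $O(\epsilon^{-1/2})$ on the complexity term. With $\ell=2$, the time is $T^{O(\log T)}$ and the losses are polylogarithmic.

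### 6.2 On-Line Forecasting

A single structural break can make $\Delta(q)$ large. If the risk is averaged over time, the maximal discrepancy can be replaced by the average one. Here we omit terms with $t-s\le0$ from $\operatorname{disc}_t(q)$ and from the empirical risks, so the average discrepancy includes the cost of starting without data.

**Theorem 10.** *There is a randomized rule choosing $\hat f_t$ from $Z_1,\dots,Z_{t-1}$ such that, for every process and every probability vector $q$ on $1,\dots,T$,*
$$\frac1T\sum_{t=1}^T\mathbb E\Big[r_t(\hat f_t)-\inf_fr_t(f)\Big]\le C\Big(\frac{\log T}T\sum_{t=1}^T\mathbb E\operatorname{disc}_t(q)+\|q\|_2(\mathfrak C+\log T)\Big).$$

**Proof.** Let $K=\lceil3\log_2T\rceil$ and $N=KT+1$, and suppose $\|q\|_2\le\sigma$. By Parseval's identity, $|q(\omega)|>1/2$ at no more than $4N\sigma^2$ of the $N$-th roots of unity. Round $q(\omega)^K$ to accuracy $2^{-K}$ at these roots and replace it by zero at the others. The real part $w$ of the inverse transform satisfies $\|w-q^K\|_1\le\sqrt N2^{-K}\le1/T$. At most $\exp(CT\sigma^2\log^2T)$ vectors $w$ arise in this way.

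Each $w$ defines an expert that minimizes the $w$-weighted empirical risk at every time. The arguments for (1) and (4), together with (2), bound its expected total excess risk by
$$2K\sum_t\mathbb E\operatorname{disc}_t(q)+2T(\mathfrak C+1)\|q\|_2+2.$$
Exponential weights over $n$ experts has expected regret at most $\sqrt{T\log n}$ (Cesa-Bianchi and Lugosi, 2006). Here this is at most $CT\sigma\log T$. A second layer of exponential weights over the dyadic $\sigma\in[T^{-1/2},1]$ adds at most $C\sqrt{T\log T}\le CT\|q\|_2\log T$. $\blacksquare$

## 7. Conclusion

The weights in discrepancy-based forecasting can be learned from one trajectory of an arbitrary process. Competing with all lag weightings in the simplex has the same statistical price as finding a single period. Our constants are large, and we have not evaluated the rules empirically. We leave open the correct exponent of $A$ for signed weights, and whether the bound of Theorem 5 can be attained in polynomial time.

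## Appendix A. Proofs

We keep the notation $N$, $\mu$ and $Q_\sigma$ from the proof of Theorem 2, and regard coefficients as functions on $\mathbb Z_N$. For any function $h$ on the roots of unity, Parseval's identity reads $\sum_{s\in\mathbb Z_N}|\int h(\omega)\omega^sd\mu|^2=\|h\|_\mu^2$. We use two published results.

**Sudakov's inequality** (see Talagrand, 2014). A bounded subset $V$ of a Euclidean space can be partitioned into at most $\exp(C\,\mathfrak G(V)^2/\epsilon^2)$ sets of diameter at most $\epsilon$.

**Sanders's theorem** (Sanders, 2012, Theorem 1.1). Let $Y$ be a finite nonempty subset of an abelian group with $|Y+Y|\le K|Y|$, where $K\ge2$. Then $2Y-2Y$ contains a coset progression of dimension at most $C\log^6K$ and size at least $\exp(-C\log^7K)|Y|$.

A coset progression of dimension $d$ is the sum of a finite subgroup and $d$ arithmetic progressions. Since $N$ is prime, $\mathbb Z_N$ contains at most $N^{Cd}$ of them of dimension at most $d$, for $d\ge1$. For a nonempty $P\subset\mathbb Z_N$, put
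$$\Gamma(P)=\Big\{\omega:\Big|\frac1{|P|}\sum_{s\in P}\omega^s\Big|\ge\frac14\Big\}.$$
Parseval's identity gives $\mu(\Gamma(P))\le16/|P|$.

The next lemma captures part of the large spectrum of $q$ by one progression. It is essential that the dimension depend only polylogarithmically on $J$. The pigeonhole step is in the spirit of Croot and Sisask (2010).

**Lemma 11.** *Let $q\in Q_\sigma$, $0<\theta\le1/2$, $J\ge2$ and $\kappa=\theta^{-4}\log(J/\theta)$. Let $\Lambda\subset\{\omega:|q(\omega)|\ge\theta\}$ satisfy $\mu(\Lambda)\ge\sigma^2/J$. Then there is a coset progression $P$ of dimension at most $C\kappa^6$ such that*
$$|P|\ge\sigma^{-2}e^{-C\kappa^7},\qquad\mu(\Lambda\cap\Gamma(P))\ge\frac{\theta^4}{32}\mu(\Lambda).$$

**Proof.** Let $\pi$ be the uniform distribution on $\Lambda$, and let $\|\cdot\|_\pi$ be the norm of $L^2(\pi)$. Put
$$v_s(\omega)=\omega^s,\qquad\phi(s)=\int v_s\,d\pi,\qquad D=\{s:|\phi(s)|\ge\theta^2/2\}.$$
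Since $\sum_s|\phi(s)|^2=1/\mu(\Lambda)$, we have $\sigma^2|D|\le4J\theta^{-4}$.

*Step 1: many translates of $D$ carry mass.* We have
$$\theta^2\le\|q\|_\pi^2\le\sum_{x,y}|q_x||q_y||\phi(y-x)|,$$
and the pairs with $y-x\notin D$ contribute at most $\theta^2/2$. Let $S$ be the set of $x$ with
$$\sum_{s\in D}|q_{x+s}||\phi(s)|\ge\theta^2/4.$$
This sum never exceeds $1$, so $\sum_{x\in S}|q_x|\ge\theta^2/4$. By the Cauchy–Schwarz inequality, $|S|\ge\theta^4\sigma^{-2}/16$. For $x\in S$, define
$$F_x=\sum_{s\in D}|q_{x+s}|\frac{\overline{\phi(s)}}{|\phi(s)|}v_s,\qquad G_x=v_xF_x.$$
Then $|F_x|\le1$ pointwise and $\|F_x\|_\pi\ge\int F_x\,d\pi\ge\theta^2/4$.

*Step 2: both families have small width.* Let $g$ be a standard Gaussian vector in $L^2(\pi)$, viewed as a real Euclidean space. Let $\xi_s$ be the modulus of the complex inner product of $g$ and $v_s$, so that $\mathbb P(\xi_s>u)=e^{-u^2/2}$. The coefficient of $v_y$ in $G_x$ has modulus at most $|q_y|$. Hence
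$$\mathfrak G(\{G_x\})\le\sum_y|q_y|\,\mathbb E\xi_y\le2.$$
For every $u\ge0$ and every $x$,
$$\sum_{s\in D}|q_{x+s}|\xi_s\le u+\sigma\Big(\sum_{s\in D}(\xi_s-u)_+^2\Big)^{1/2},\qquad\mathbb E(\xi_s-u)_+^2\le2e^{-u^2/2}.$$
Taking $u^2=2\log(4J\theta^{-4})$ gives $\mathfrak G(\{F_x\})\le C\sqrt{\log(J/\theta)}$.

Apply Sudakov's inequality to both families with $\epsilon=\theta^2/64$. We obtain a nonempty $S'\subset S$ with $|S'|\ge\sigma^{-2}e^{-C\kappa}$ on which both families have diameter at most $\theta^2/64$.

*Step 3: a set of small doubling.* Fix $x_0\in S'$ and put $F=F_{x_0}$ and $Y=S'-x_0$. The function
$$\varrho(s)=\|v_sF-F\|_\pi/\|F\|_\pi$$
is symmetric and subadditive. For $x\in S'$,
$$\|v_{x-x_0}F-F\|_\pi=\|v_xF-G_{x_0}\|_\pi\le\|F-F_x\|_\pi+\|G_x-G_{x_0}\|_\pi\le\theta^2/32.$$
So $\varrho\le1/8$ on $Y$. Consequently, both $Y+Y$ and $2Y-2Y$ lie in $E=\{s:\varrho(s)\le1/2\}$.

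Define a probability measure by $d\pi'=|F|^2d\pi/\|F\|_\pi^2$. Its density is at most $16\theta^{-4}$ with respect to $\pi$, and at most $16J\theta^{-4}\sigma^{-2}$ with respect to $\mu$. For $s\in E$ we have $\operatorname{Re}\int v_s\,d\pi'=1-\varrho(s)^2/2\ge7/8$. By Parseval's identity,
$$(7/8)^2|E|\le\|d\pi'/d\mu\|_\mu^2\le16J\theta^{-4}\sigma^{-2}.$$
Therefore $|Y+Y|\le e^{C\kappa}|Y|$. Sanders's theorem gives a coset progression $P\subset E$ of the stated dimension and size.

*Step 4: the captured spectrum.* Each $s\in P$ has $\|1-v_s\|_{\pi'}\le1/2$, and so does the average of these $v_s$. By Chebyshev's inequality, $\pi'(\Gamma(P))\ge5/9$. The density bound then gives $\pi(\Gamma(P))\ge\theta^4/32$. $\blacksquare$

The last lemma combines this structure with Maurey's sampling method, as used for Fourier sums by Rudelson and Vershynin (2008).

**Lemma 12.** *For $0<\eta\le1/2$, there is a set $\mathcal N\subset Q_\sigma$ with $\log|\mathcal N|\le C\eta^{-3}\log N$ such that every $q\in Q_\sigma$ has some $p\in\mathcal N$ with*
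$$\big\|M^{L-2}|q-p|^2\big\|_\mu\le14\,\sigma\eta^2,\qquad\text{where }M=\max(|p|,|q|).$$

**Proof.** Put $J=\eta^{-4}$ and $\theta=\frac12\eta^{1/30}$. Then
$$\kappa^7\le C\eta^{-28/30}\log^7(2/\eta)\le C/\eta,\qquad\theta^{L-1}\le\eta^2.$$
We attach to each $q\in Q_\sigma$ a label $(\Gamma,\tilde q)$ with a short description.

The set $\{|q|\ge\theta\}$ has measure at most $\sigma^2/\theta^2$. While the remaining part of this set has measure at least $\sigma^2/J$, apply Lemma 11 to it and remove $\Gamma(P)$. Each step removes at least a fraction $\theta^4/32$, so there are at most $C\kappa$ steps. Let $\Gamma$ be the union of the sets $\Gamma(P)$ used. Then
$$\mu(\Gamma)\le\sigma^2e^{C/\eta},\qquad\mu\big(\{|q|\ge\theta\}\setminus\Gamma\big)\le\sigma^2\eta^4,\tag{13}$$
and there are at most $N^{C/\eta}$ possibilities for $\Gamma$.

Next, draw $j$ independent polynomials, each equal to $\operatorname{sign}(q_s)z^s$ with probability $|q_s|$ and to zero with the remaining probability. Let $\tilde q$ be their average. Hoeffding's inequality, applied to the real and imaginary parts, gives
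$$\mathbb P\big(|\tilde q(\omega)-q(\omega)|>\eta\big)\le4e^{-j\eta^2/4}.$$
Take $j=\lceil C'\eta^{-3}\rceil$ with $C'$ a large enough constant. By the first bound in (13), some outcome satisfies
$$\mu\big(\Gamma\cap\{|\tilde q-q|>\eta\}\big)\le\sigma^2\eta^4.\tag{14}$$
There are at most $(2m+1)^j$ possibilities for $\tilde q$. Let $\mathcal N$ contain one element of $Q_\sigma$ for each label that occurs. Its size is as claimed.

Suppose $p$ and $q$ have the same label. By (13) and (14), outside a set of measure $4\sigma^2\eta^4$ we have either $|p-q|\le2\eta$ or $M\le\theta$. In both cases, $M^{L-2}|p-q|^2\le4\eta^2M$. On the exceptional set, the left-hand side is at most $4$. Since $\|M\|_\mu\le\sqrt2\,\sigma$,
$$\big\|M^{L-2}|p-q|^2\big\|_\mu\le4\sqrt2\,\sigma\eta^2+8\sigma\eta^2\le14\,\sigma\eta^2.\qquad\blacksquare$$

## References

- R. D. Barve and P. M. Long. On the complexity of learning from drifting distributions. *Information and Computation*, 1997.
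- T. Brock and T. Nagler. Fast rates for nonstationary weighted risk minimization. arXiv:2602.05742, 2026.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- E. Croot and O. Sisask. A probabilistic technique for finding almost-periods of convolutions. *Geometric and Functional Analysis*, 2010.
- A. Goldenshluger and O. Lepski. Universal pointwise selection rule in multivariate function estimation. *Bernoulli*, 2008.
- B. Green. Counting sets with small sumset, and the clique number of random Cayley graphs. *Combinatorica*, 2005.
- S. Hanneke and L. Yang. Statistical learning under nonstationary mixing processes. *AISTATS*, 2019.
- Z. Harchaoui, A. Juditsky, A. Nemirovski and D. Ostrovsky. Adaptive recovery of signals by convex optimization. *COLT*, 2015.
- C. Huang and K. Wang. A stability principle for learning under non-stationarity. arXiv:2310.18304, 2023.
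- A. Juditsky and A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. *Applied and Computational Harmonic Analysis*, 2009.
- V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: boundary and entropy. *Annals of Probability*, 1983.
- S. V. Konyagin and I. D. Shkredov. On subgraphs of random Cayley sum graphs. *European Journal of Combinatorics*, 2018.
- V. Kuznetsov and M. Mohri. Learning theory and algorithms for forecasting non-stationary time series. *NIPS*, 2015.
- V. Kuznetsov and M. Mohri. Theory and algorithms for forecasting time series. arXiv:1803.05814, 2018.
- K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Annals of Probability*, 1996.
- A. Mazzetto and E. Upfal. An adaptive algorithm for learning with unknown distribution drift. *NeurIPS*, 2023.
- M. Mohri and A. Muñoz Medina. New analysis and algorithm for learning with drifting distributions. *ALT*, 2012.
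- A. Rakhlin, K. Sridharan and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 2015.
- M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 2008.
- T. Sanders. On the Bogolyubov–Ruzsa lemma. *Analysis & PDE*, 2012.
- M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
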